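# Policy Order Equivalence in Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning chooses between policies by comparing their returns in a world model. A learnt model is rarely exact, so it may prefer a policy that is in fact worse, in which case it is *exploitable*. On open sets of policies, a non-trivial model is known to be exploitable unless it orders policies exactly as the true environment does. However, it has not been known which models do so. In this paper, we classify all pairs of finite discounted Markov decision processes that order stationary policies identically, allowing their transitions, rewards, initial distributions and discounts to differ. The returns of such a pair are related by a Möbius map, and the models by two explicit kinds of transformation, one of which generalises time reversal. Equivalence is decidable in deterministic polynomial time. In almost every environment with at least three actions, the ordering under a single reward determines every normalised occupancy measure. We also answer an open question of Bhamidipaty et al. on finite policy sets, by giving an exact criterion for the existence of non-trivial, non-equivalent, unexploitable models and proving that it is NP-hard to check.

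## 1 Introduction

Model-based reinforcement learning is the branch of reinforcement learning in which an agent builds a model of its environment, and selects its behaviour by planning in that model (Sutton and Barto 2018). This allows policies to be compared without deploying them. It also carries a risk, since a planner may favour a policy precisely because the model is wrong about it.

A world model can be judged in two ways. We can ask whether its predictions are accurate, or we can ask whether it agrees with the environment about which policies are better. This paper concerns the second criterion. Bhamidipaty et al. (2026) call a model *exploitable* if it reverses a strict preference between two policies. They prove that on any policy set with non-empty interior, two non-trivial models are either exploitable or order the policies identically.

This leaves two problems. The first is to determine which pairs of models order policies identically, since these are the only safe pairs on large policy sets. The answer is known when only the reward differs. When the transitions differ, the return is no longer linear in the quantity being changed, and that analysis does not apply. The second problem, which Bhamidipaty et al. pose as their Open Question 1, is to determine when a finite policy set admits other safe pairs.

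In this paper, we solve both problems. We associate with each model a family of linear maps, whose determinant encodes the policy ordering. We then classify all families with a given determinant, and use this to classify equivalent models. The classification needs no assumption of genericity, reachability or ergodicity. Finite policy sets are treated by a separate argument.

### 1.1 Related Work

Ng, Harada, and Russell (1999) show that potential shaping preserves optimal policies. Skalse and Abate (2023, Theorem 2.6) characterise the rewards that give the same policy ordering in a fixed environment. We use their technique of first restricting the possible monotone maps between two return functions, and then classifying the cases where the returns are equal. Skalse et al. (2022) introduce the ordinal notion of reward hacking, which Bhamidipaty et al. (2026) extend to transition functions.

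Several works study what decisions reveal about dynamics. Grimm et al. (2020) compare models through their Bellman updates, and Letcher et al. (2026) recover models from $Q$-values. Batra (2026) classifies the transition functions that have the same optimal actions for *every* reward, and the transformation $B\mapsto BT$ in our Theorem 3.3 appears in that work. Our problem involves a *single* reward, for which further transformations arise.

Our algebraic results build on the theory of matrices with equal principal minors. Hartfiel and Loewy (1984) and Loewy (1986) treat matrices without cuts, and we use their theorem. Chatterjee et al. (2025) treat all matrices, using the cut-transpose operation of Al Ahmadieh (2023). Their classification corresponds to the case of our Theorem 2.6 in which every map has rank two, whereas models with more than two actions require arbitrary ranks. Like them, we argue by induction along a common cut. We obtain that cut differently, through nested and crossing splits in the style of Cunningham and Edmonds (1980). We also use their algorithm. Hartley and Schaffalitzky (2009) prove a related uniqueness theorem for generic cameras in computer vision, and Pemmasani (2026) connects principal minors to time reversal for uncontrolled Markov chains.

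### 1.2 Preliminaries

Fix a set $S$ of $n$ states and a finite set $A$ of actions. A *model* is a tuple $M=(P,r,\mu,\gamma)$, consisting of a transition function $P$, a reward $r:S\times A\to\mathbb R$, an initial distribution $\mu$ (a row vector), and a discount $\gamma\in(0,1)$. Primed symbols refer to a second model $M'$. The set of stationary stochastic policies is $\Pi$.

Let $B$ be the matrix with one row $B(s,a)=e_s-\gamma P(\cdot\mid s,a)$ for each state-action pair. Averaging over $a\sim\pi_s$ gives the invertible matrix $B_\pi=I-\gamma P_\pi$ and the reward vector $r_\pi$. The *state occupancy* of $\pi$ is $w^\pi=\mu B_\pi^{-1}$, its *occupancy measure* is $d^\pi(s,a)=w^\pi(s)\pi_s(a)$, and its *return* is $J(\pi)=w^\pi r_\pi$. Note that $d^\pi B=\mu$. *Potential shaping* replaces $r$ by $r+B\phi$ for some $\phi\in\mathbb R^S$.

Given $\hat\Pi\subseteq\Pi$, we use the following terms:

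1. $M$ is *trivial* if $J$ is constant on $\hat\Pi$.
2. $M$ and $M'$ are *equivalent* if $J(\pi)>J(\pi')\iff J'(\pi)>J'(\pi')$ for all $\pi,\pi'\in\hat\Pi$.
3. $M$ and $M'$ are *exploitable* if $J(\pi)>J(\pi')$ and $J'(\pi)<J'(\pi')$ for some $\pi,\pi'\in\hat\Pi$.

When no policy set is mentioned, $\hat\Pi=\Pi$.

## 2 Theoretical Framework

In this section, we turn the comparison of policy orderings into a problem about determinants, and solve that problem. All proofs are in the Appendix.

### 2.1 Definitions and Framework

1. A *system* $V$ on an index set $\mathcal I$ of size $m\ge2$ consists of an $m$-dimensional real vector space $E$ and linear maps $V_i:U_i\to E$ for $i\in\mathcal I$, where each $U_i$ is finite-dimensional.
2. The *form* of $V$ is the multilinear polynomial $F(x)=\det(V_ix_i)_{i\in\mathcal I}$. We identify forms that differ by a non-zero constant factor.
3. $V$ is *connected* if its form is irreducible, and *binary* if every $V_i$ has rank two.
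4. For $X\subseteq\mathcal I$, let $W_X=\sum_{i\in X}V_i(U_i)$. We call $X$ a *cut* if $2\le|X|\le m-2$, $\dim W_X\le|X|+1$, and $\dim W_{X^c}\le|X^c|+1$.
5. A state is *relevant* for $M$ if two policies that differ only at that state can have different returns. The set of relevant states is $C$.
6. The *core* of a non-trivial model is the system on $C\cup\{0\}$ with $U_s=\mathbb R^A$, $U_0=\mathbb R^2$, and
$$V_sx=\sum_a x(a)\,\big(B(s,a),r(s,a)\big),\qquad V_0(y,z)=(y\mu,z).$$
Its space $E$ is $\mathbb R^{n+1}$ modulo the rows $s\notin C$ of $(B_\nu,r_\nu)$, where $\nu$ is the uniform policy.

The reason for these definitions is the Schur complement identity
$$\det\begin{pmatrix}B_\pi&r_\pi\\ y\mu&z\end{pmatrix}=\det(B_\pi)\,\big(z-yJ(\pi)\big).\tag{1}$$
The form of the core is the left-hand side of (1), with $\pi$ fixed to be uniform at irrelevant states. Its zeros thus describe the graph of $J$. The index $0$ carries the value of the return, and is otherwise treated like a state with two actions. A cut is a bottleneck, across which the two parts of a system share only a plane.

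For an invertible map $H(y,z)=(\delta y+\kappa z,\ \beta y+\alpha z)$, we write
$$h_H(t)=\frac{\alpha t+\beta}{\kappa t+\delta}$$
for the associated Möbius map, and $V^H$ for the system obtained by replacing $V_0$ with $V_0H$. The statement $J'=h_H\circ J$ includes the requirement that $\kappa J+\delta$ does not vanish on $\Pi$.

### 2.2 Fundamental Lemmas

**Lemma 2.1.** *Let $M$ and $M'$ be non-trivial, and let $\hat\Pi$ have non-empty interior in $\Pi$. The following are equivalent: (i) $M$ and $M'$ are not exploitable on $\hat\Pi$; (ii) they are equivalent on $\Pi$; (iii) $J'=h_H\circ J$ for some $H$ with $\det H>0$.*

The connection between exploitability and equivalence is due to Bhamidipaty et al. (2026). Part (iii) adds that the monotone map between the returns belongs to a three-parameter family.

**Lemma 2.2.** *The core of a non-trivial model is connected. If $V$ and $V'$ are the cores of $M$ and $M'$, and $H$ is invertible, then $J'=h_H\circ J$ if and only if $C=C'$ and the systems $V$ and $V'^H$ have the same form.*

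It therefore remains to describe the connected systems that have a given form.

### 2.3 System Transformations

**Definition 2.3 (Isomorphism).** Systems $V$ and $V'$ are *isomorphic* if $V'_i=\lambda_i\,gV_i$ for all $i$, where $g:E\to E'$ is an invertible linear map and the $\lambda_i$ are non-zero scalars.

**Definition 2.4 (Transposition).** Let $V$ be connected and binary. Choose $b$ with $F(b)\neq0$, and use the vectors $e_i=V_ib_i$ as a basis of $E$. Choose $u_i$ such that $V_iu_i$ is independent of $e_i$, and let $K$ be the matrix with rows $K_i=V_iu_i$. Then
$$V_ix=\xi_i(x)\,e_i+\eta_i(x)\,K_i$$
for linear functionals $\xi_i,\eta_i$. Replacing $K$ by $K^\top$ in this formula gives a *transpose* of $V$.

A system that is not binary cannot be transposed as a whole. However, it may contain a binary part that can.

**Definition 2.5 (Gluing and Reversal).** Let $V^1$ and $V^2$ be systems on $X\cup\{*\}$ and $Y\cup\{*\}$, where $X$ and $Y$ are disjoint, $U_*=\mathbb R^2$, and $V^1_*$ and $V^2_*$ are injective. Their *gluing* is the system on $X\cup Y$ induced on the space
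$$(E^1\oplus E^2)\,/\,\{(V^1_*u,-V^2_*u):u\in\mathbb R^2\}.$$
Suppose $V$ is built from a connected binary system $Z$ by gluing other systems to it at zero or more indices. Replacing $Z$ by a transpose of $Z$ in this construction is a *reversal* of $V$.

The systems attached to $Z$ may have maps of any rank, and a reversal leaves them unchanged. Our main algebraic result is that no other transformations are needed.

**Theorem 2.6.** *Two connected systems have the same form if and only if they are related by a finite sequence of isomorphisms and reversals. If one of them has no cut and is not binary, then they have the same form if and only if they are isomorphic.*

## 3 Order Equivalence of World Models

We now apply the framework, first to arbitrary models and then to generic ones.

### 3.1 Arbitrary Models

**Theorem 3.1.** *Non-trivial models $M$ and $M'$, with cores $V$ and $V'$, are equivalent if and only if they have the same relevant states and, for some $H$ with $\det H>0$, the system $V'^H$ can be obtained from $V$ by isomorphisms and reversals. The same condition characterises unexploitability on every policy set with non-empty interior.*

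The next result shows what an isomorphism does to a model.

**Proposition 3.2.** *If $V$ and $V'^H$ are isomorphic, then there are constants $\lambda_s\ne0$ such that*
$$w'^\pi(s)=\frac{w^\pi(s)}{\lambda_s\,(\kappa J(\pi)+\delta)}$$
*for all $s\in C$ and all $\pi$ that are uniform outside $C$.*

Thus an isomorphism is a change of time scale. Up to a common normalisation, it multiplies the time spent in each relevant state by a constant. We give two examples, in both of which only the transition function changes.

The first shows that $h_H$ need not be affine. Let $P$ be strictly positive, and let $r(s,a)=r(s)\in\{0,1\}$. For $\lambda<1$ close to $1$, define $P'$ by setting
$$B'(s,a)=\lambda B(s,a)+(1-\lambda)(1-\gamma)\mu$$
at rewarded states, and $P'=P$ elsewhere. Dividing $w^\pi$ by $\lambda$ at rewarded states gives a vector $v$ with $vB'_\pi=(1+(1-\lambda)(1-\gamma)J(\pi)/\lambda)\,\mu$. Hence
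$$J'=\frac{J}{\lambda+(1-\lambda)(1-\gamma)J}.$$

The second shows that reversals are necessary. Take states $1,\dots,k$, with a uniform start, together with an absorbing state of reward $0$. The action *quit* gives reward $0$ and leads to the absorbing state. The action *continue* gives reward $1$ and moves according to a doubly stochastic matrix $Q$. If $D$ is the diagonal matrix of continuation probabilities, then
$$J=\frac1k\sum_{t\ge0}\gamma^t\,\mathbf 1^\top D(QD)^t\mathbf 1.$$
This is unchanged when $Q$ is replaced by $Q^\top$, so a model that runs these dynamics backwards cannot be exploited by stationary policies. Now let $Q$ be the cycle $1\to2\to3\to1$, and continue only at state $1$, with probability $p$. Then $w(2)/w(3)=1+\gamma p$, whereas $w'(2)/w'(3)=1/(1+\gamma p)$. By Proposition 3.2, no isomorphism accounts for this equivalence.

### 3.2 Generic Models

Both examples rely on special structure. For typical models, the classification is much simpler.

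**Theorem 3.3.** *Let $n\ge2$ and $|A|\ge3$, and fix $\mu$ and $\gamma$. For Lebesgue-almost every $(P,r)$, the following are equivalent for every model $M'$, where $\rho=(1-\gamma')/(1-\gamma)$.*

1. *$M'$ is equivalent to $M$.*
2. *$d^\pi=\rho\,d'^\pi$ for all $\pi$, and $r'=\alpha r+B\phi$ for some $\alpha>0$ and $\phi$.*
3. *$B'=BT$ and $\mu T=\rho\mu'$ for some matrix $T$, and $r'=\alpha r+B\phi$ for some $\alpha>0$ and $\phi$.*

*With $r$, $\mu$ and $\gamma$ held fixed, the transition functions equivalent to $P$ form a convex polytope of dimension $(n-1)^2$.*

This means that, for a generic task, a transition function that merely orders policies correctly must predict their returns exactly, under every state-action reward. Such a transition function can nonetheless be wrong, in $(n-1)^2$ of its $n|A|(n-1)$ degrees of freedom.

### 3.3 Deciding Equivalence

**Theorem 3.4.** *Equivalence of two models with rational entries can be decided in deterministic polynomial time.*

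By Lemma 2.1, this also decides exploitability on every policy set with non-empty interior.

## 4 Generalising the Analysis

On a finite policy set, non-trivial models can be unexploitable without being equivalent. Fix a *task* $(r,\mu,\gamma)$ and a finite set $\hat\Pi$. Call two transition functions a *safe pair* if, on $\hat\Pi$, they are non-trivial, non-equivalent and not exploitable. Bhamidipaty et al. (2026, Open Question 1) ask for necessary and sufficient conditions for a safe pair to exist, and suspect that there is no clean guarantee.

We let the transition functions range over any convex set $\mathcal P$ that contains all strictly positive ones. This covers both the set of all transition functions and the set under which every state is reachable.

### 4.1 An Exact Criterion

Call two policies *distinguishable* if some $P\in\mathcal P$ gives them different returns.

**Proposition 4.1.** *A safe pair exists if and only if there are $\pi_1,\pi_2,\pi_3\in\hat\Pi$ and $P\in\mathcal P$ such that $\pi_1$ and $\pi_2$ are distinguishable, and $J_P(\pi_1)=J_P(\pi_2)\neq J_P(\pi_3)$.*

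In particular, a finite policy set admits a safe pair exactly when one of its three-element subsets does.

### 4.2 Hardness

This criterion is elementary, but it quantifies over transition functions. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition can replace it.

**Theorem 4.2.** *Deciding whether a task and a finite policy set admit a safe pair is NP-hard, even with three policies and four actions.*

## 5 Discussion

### 5.1 Conclusions and Implications

We have determined all the ways in which a finite model can be wrong while ordering stationary policies correctly. Apart from changes at irrelevant states, they are generated by changes of time scale and by reversals.

One might hope that a model which only needs to rank policies for one task could discard most information about the environment. Theorem 3.3 shows that, generically, it must retain every normalised occupancy measure. Restricting to finitely many policies can leave more room, but it is NP-hard to tell when it does.

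### 5.2 Limitations and Further Work

Our results concern exact orderings of stationary policies in finite models with shared states and actions. A version of Theorem 3.3 for approximately correct orderings would be valuable.

The intermediate systems in Theorem 3.1 are linear-algebraic objects, and we do not claim that each is the core of a model with non-negative transition probabilities. Finally, the reduction in Theorem 4.2 uses an inverse-polynomial discount, and we have not determined the complexity for a fixed discount.

## A Proofs

We use two elementary facts throughout. First, the factors of a non-zero multilinear form are multilinear forms in disjoint sets of its vector arguments. Second, a polynomial that is homogeneous in each $x_s$ and vanishes on all policies is zero.

### A.1 Fundamental Lemmas

**Proof of Lemma 2.1.** If (iii) holds, then $h_H$ has no pole on the interval $J(\Pi)$ and has positive derivative there, which gives (ii). Clearly (ii) implies (i).

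Assume (i). Since $J$ is rational and non-constant, $\hat\Pi$ contains a non-empty open set $O$ of full-support policies on which $\nabla J\ne0$. Suppose $\pi,\pi'\in O$ satisfy $J(\pi)=J(\pi')$ and $J'(\pi)<J'(\pi')$. Moving $\pi$ slightly so as to increase $J$ then contradicts (i). Hence, within $O$, equal values of $J$ imply equal values of $J'$.

Fix $\pi_0\in O$. Choose a line $\ell(t)$ through $\pi_0$ that changes the policy at a single state, and along which $J$ has non-zero derivative. Only one row in (1) varies along $\ell$, so $J\circ\ell$ and $J'\circ\ell$ are ratios of affine functions, and the first is invertible. Therefore $h=(J'\circ\ell)\circ(J\circ\ell)^{-1}$ has the form $(\alpha t+\beta)/(\kappa t+\delta)$.

Every $\pi$ near $\pi_0$ has $J(\pi)=J(\ell(t))$ for some small $t$, so $J'(\pi)=h(J(\pi))$. By rationality, $(\kappa J+\delta)J'=\alpha J+\beta$ on all of $\Pi$. Since $J'$ is non-constant, $\alpha\delta\ne\beta\kappa$. Thus $\kappa J+\delta$ never vanishes, since $\alpha J+\beta$ would vanish with it. Finally, $\alpha\delta<\beta\kappa$ would make $h$ decreasing, contradicting (i). ∎

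**Proof of Lemma 2.2.** Write the form of the core as $F=zD-yN$. By (1), we have $D\ne0$ and $N/D=J$ on policies. Suppose $F=F_1F_2$, where $F_1$ involves $(y,z)$ and $F_2$ involves some $s\in C$. Then $J(\pi)=-F_1(\pi,(1,0))/F_1(\pi,(0,1))$ does not depend on $\pi_s$, contradicting the relevance of $s$. Hence $F$ is irreducible.

We next make the following observation.

(∗) *If a multilinear form $\tilde F=z\tilde D-y\tilde N$ vanishes at $(\pi,(1,J(\pi)))$ for every $\pi$, then $F$ divides $\tilde F$.*

Indeed, $N\tilde D=\tilde ND$ on policies, and hence identically. Thus $\tilde DF=D\tilde F$. The irreducible polynomial $F$ involves $z$, so it does not divide $D$, and must divide $\tilde F$.

Suppose $J'=h_H\circ J$. Then $C=C'$, since $h_H$ is injective. Also, $H(1,J(\pi))$ is a multiple of $(1,J'(\pi))$, so (∗) applies to the form of $V'^H$. The two forms have equal degree, and are therefore proportional.

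Conversely, suppose $C=C'$ and the forms agree. Then the form of $V'$ vanishes at $(\pi,H(1,J(\pi)))$. By (1), the non-zero vector $H(1,J(\pi))$ is a multiple of $(1,J'(\pi))$, which says that $J'=h_H\circ J$. ∎

### A.2 System Transformations

The proof of Theorem 2.6 takes several steps. We treat systems without cuts first, and then reduce the general case to them.

#### Lemmas Concerning Coordinates

If $V$ is connected, then $\dim W_X\ge|X|+1$ for every non-empty proper subset $X$. Otherwise its determinant would vanish or be block triangular. The inequalities defining a cut are therefore equalities.

Given $b$ with $F(b)\ne0$, use the basis $e_i=V_ib_i$, and write $V_ix=\sum_jk_{ij}(x)e_j$. Let $K(x)=(k_{ij}(x_i))_{i,j}$. Then $K(b)=I$, and
$$\det K(x)[X,X]=F(x_X,b_{X^c})/F(b).\tag{2}$$
Call $b$ *good* if no functional $k_{ij}$ is zero. For $X=\{i,j\}$, the expression (2) is the bilinear form $k_{ii}(x_i)k_{jj}(x_j)-k_{ij}(x_i)k_{ji}(x_j)$. Since $K(b)=I$, it has rank two exactly when $k_{ij}$ and $k_{ji}$ are both non-zero. Goodness is thus an open condition that depends only on $F$.

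**Lemma A.1.** *Let $F(b)\neq0$. The following are equivalent: (a) $V$ is connected; (b) the digraph with an edge $i\to j$ whenever $k_{ij}\ne0$ is strongly connected; (c) a good point exists. In that case, $V_iv=0$ if and only if $F$ vanishes identically on setting $x_i=v$.*

*Proof.* If (b) fails, then $K(x)$ is block triangular, so (a) fails. If $F$ factors across $(X,X^c)$, then the bilinear forms with $i\in X$ and $j\notin X$ have rank at most one, so (c) fails.

It remains to derive (c) from (b), for which we adapt a device of Hartfiel and Loewy. Choose $u$ with $k_{ij}(u_i)\ne0$ on every edge, and let $\tilde b_i=b_i-\varepsilon_iu_i$. The coordinates of $V_ib_i$ in the basis $(V_j\tilde b_j)$ form row $i$ of
$$(I-\operatorname{diag}(\varepsilon)K(u))^{-1}=\sum_{t\ge0}(\operatorname{diag}(\varepsilon)K(u))^t.$$
Let $i=i_0,\dots,i_l=j$ be a shortest path. It is the only walk that contributes the monomial $\varepsilon_{i_0}\cdots\varepsilon_{i_{l-1}}$ to entry $(i,j)$, since any other ordering of these vertices would contain a shortcut. Every entry is therefore a non-zero power series, and $\tilde b$ is good for generic small $\varepsilon$.

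For the last claim, take $b$ to be good, and suppose $F$ vanishes when $x_i=v$. Applying (2) with $X=\{i\}$ gives $k_{ii}(v)=0$. Applying it with $X=\{i,j\}$ then gives $k_{ij}(v)=0$. Thus $V_iv=0$. The converse is immediate. ∎

We use the following published result.

**Theorem A.2** (Hartfiel and Loewy 1984; Loewy 1986). *Let $K$ and $K'$ be real $m\times m$ matrices with equal corresponding principal minors, where $K$ has non-zero off-diagonal entries. Suppose that, for every $X$ with $2\le|X|\le m-2$, one of $K[X,X^c]$ and $K[X^c,X]$ has rank at least two. Then $K'=\Lambda K\Lambda^{-1}$ or $K'=\Lambda K^\top\Lambda^{-1}$ for some invertible diagonal $\Lambda$.*

**Lemma A.3.** *Let $V$ be connected and have no cut, and let $V'$ have the same form. Then either $V'$ is isomorphic to $V$, or $V$ is binary and $V'$ is isomorphic to a transpose of $V$.*

*Proof.* Use the same good point for both systems. By (2), $K(u)$ and $K'(u)$ have equal principal minors for every $u$. The minors of orders one and two give $k'_{ii}=k_{ii}$ and $k'_{ij}\otimes k'_{ji}=k_{ij}\otimes k_{ji}$. Hence $k'_{ij}=c_{ij}k_{ij}$ for constants with $c_{ij}c_{ji}=1$.

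We claim that $K(u)$ satisfies the hypotheses of Theorem A.2 for all $u$ in a dense set $\mathcal U$. Let $2\le|X|\le m-2$. After complementing $X$ if necessary, $\dim W_X\ge|X|+2$. The projections of the spaces $V_i(U_i)$, $i\in X$, onto the coordinates in $X^c$ are then all non-zero, and do not lie on a common line. We can therefore pick independent vectors from two of them with different indices. So some $2\times2$ minor of $K(u)[X,X^c]$ is a non-zero polynomial in $u$. The off-diagonal entries are also non-zero polynomials, which proves the claim.

If $K'(u)=\Lambda K(u)\Lambda^{-1}$ for some $u\in\mathcal U$, then $c_{ij}=\lambda_i/\lambda_j$, and the systems are isomorphic via $ge_j=e'_j/\lambda_j$. This always happens when $m=2$.

Otherwise $m\geq3$, and $K'(u)$ is diagonally similar to $K(u)^\top$ for all $u\in\mathcal U$. Diagonal similarity preserves products around cycles. So for distinct $i,j,l$,
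$$c_{ij}c_{jl}c_{li}\;k_{ij}(u_i)\,k_{jl}(u_j)\,k_{li}(u_l)=k_{il}(u_i)\,k_{ji}(u_j)\,k_{lj}(u_l).$$
This holds on $\mathcal U$, and hence identically. Thus $k_{ij}$ is proportional to $k_{il}$, and so $V$ is binary. Moreover, $\ker V'_i=\ker V_i$ by Lemma A.1. For a fixed $u\in\mathcal U$, both systems therefore have the expression in Definition 2.4 with the same $\xi_i$ and $\eta_i$, and with matrices $K(u)$ and $\Lambda K(u)^\top\Lambda^{-1}$. Hence $V'$ is isomorphic to a transpose of $V$. ∎

#### Lemmas Concerning Splits

Write $\omega(p,q)=p_1q_2-p_2q_1$ for $p,q\in\mathbb R^2$.

**Lemma A.4.** *If $V^1$ and $V^2$ have forms $\omega(p(x_X),x_*)$ and $\omega(q(x_Y),x_*)$, then their gluing has form $\omega(p(x_X),q(x_Y))$.*

*Proof.* Let $f_1,f_2$ be the images of the standard basis of $U_*$. Extend them by $|X|-1$ vectors to a basis of $E^1$, and by $|Y|-1$ vectors to a basis of $E^2$. Together, these vectors form a basis of the glued space. Let $p_k$ be the minor of the rows $(V_ix_i)_{i\in X}$ on their $|X|-1$ additional coordinates and the coordinate $f_k$, and define $q_k$ likewise. By Laplace expansion, the three determinants are $\pm\omega(p,x_*)$, $\pm\omega(q,x_*)$ and $\pm\omega(p,q)$. ∎

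Now fix the form $F$ of a connected system. Call $X$ a *split* if $2\le|X|\le m-2$ and $F=\omega(p(x_X),q(x_{X^c}))$ for multilinear maps $p,q$ into $\mathbb R^2$. Since $F$ is irreducible, $p_1,p_2$ are linearly independent, and so are $q_1,q_2$. Thus $p_1,p_2$ are a basis for the span of the forms $F(\cdot,x_{X^c})$, and $p$ is unique up to an invertible linear map.

If $X$ is a cut of a system with form $F$, then $W_X$ and $W_{X^c}$ span $E$, and so meet in a plane. The system is then a gluing of systems with spaces $W_X$ and $W_{X^c}$, and hence $X$ is a split. A split need not be a cut of a given system, but it is a cut of some system.

**Lemma A.5.** *Every split $X$ is a cut of some system with form $F$. If $Y\subsetneq X$ are both splits, then some system with form $F$ has both as cuts.*

*Proof.* Let $V$ have form $F=\omega(p(x_X),q(x_{X^c}))$, let $b$ be good, and pick $j\in X^c$. Fix $x_l=b_l$ for all $l\in X^c\setminus\{j\}$. Since $b$ is good, the map $x_j\mapsto q$ has rank two, and so has a linear right inverse $\sigma$.

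Take the quotient of $E$ by the $|X^c|-1$ independent vectors $V_lb_l$. The maps $V_i$, $i\in X$, and $V_*=V_j\sigma$ induce a system $V^1$ with form $\omega(p,x_*)$. Its map $V^1_*$ is injective, because $p_1,p_2$ are independent. Symmetrically, we obtain a system $V^2$ with form $\omega(q,x_*)$. Their gluing has the cut $X$, and has form $F$ by Lemma A.4.

For the second claim, the first lets us start from a system $V$ in which $Y$ is a cut. The construction does not increase $\dim W_Y$. The vectors $V_lb_l$ lie in $W_{Y^c}$, so in $V^1$ the indices in $(X\setminus Y)\cup\{*\}$ span a space of dimension at most
$$|Y^c|+1-(|X^c|-1)=|X\setminus Y|+2.$$
This space shares a plane with $E^2$. Hence, in the gluing,
$$\dim W_{Y^c}\le(|X\setminus Y|+2)+(|X^c|+1)-2=|Y^c|+1.$$
Thus $Y$ is still a cut. ∎

The *corners* of two splits $X,Y$ are the sets $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $(X\cup Y)^c$. The splits *cross* if all four corners are non-empty.

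**Lemma A.6.** *If two splits cross, then every corner with at least two elements is a split. If $\{i\}$ is a corner, then $V_i$ has rank two in every system with form $F$.*

*Proof.* Group the variables by corner as $x_1,x_2,x_3,x_4$, in the order above. By symmetry, it suffices to treat the first corner. The split $X$ shows that $F(\cdot,x_2,x_3,x_4)$ lies in a space $R(x_2)$ of dimension at most two. Likewise, $Y$ shows that it lies in a space $R'(x_3)$ of dimension at most two.

If $(x_2,x_3)$ extends to a good point, then these forms span at least two dimensions as $x_4$ varies, so $R(x_2)=R'(x_3)$. This holds on a product $O_2\times O_3$ of non-empty open sets. Hence $R(x_2)$ equals a fixed space $R$ on $O_2$. Since $F$ is a polynomial, $F(\cdot,x_2,x_3,x_4)\in R$ for all arguments. This gives the first claim. The second follows from the description of $\ker V_i$ in Lemma A.1. ∎

**Lemma A.7.** *If $m=4$ and both $\{1,2\}$ and $\{1,3\}$ are splits, then some system with form $F$ has both as cuts.*

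*Proof.* By Lemmas A.5 and A.6, some binary system with form $F$ has the cut $\{1,2\}$. Write it as in Definition 2.4, with $b$ good. The off-diagonal entries of $K$ are non-zero, and both blocks across the cut have rank one. Subtracting multiples of $b_i$ from $u_i$ makes the diagonal zero. Rescaling the $u_i$ and $b_i$ rescales the rows and columns. We may therefore assume that
$$K=\begin{pmatrix}0&a_1&1&1\\a_2&0&1&1\\1&1&0&a_3\\1&1&a_4&0\end{pmatrix}.$$
The coefficients of $F$ in the coordinates $\xi_i,\eta_i$ are the principal minors of $K$. Arrange those indexed by $N\cup N'$ into a matrix, with rows $N=\varnothing,\{1\},\{3\}$ and columns $N'=\varnothing,\{2\},\{4\},\{2,4\}$:
$$\begin{pmatrix}1&0&0&-1\\0&-a_1a_2&-1&a_1+a_2\\0&-1&-a_3a_4&a_3+a_4\end{pmatrix}.$$
Since $\{1,3\}$ is a split, this matrix has rank at most two. Its last two rows are thus proportional, giving $a_3a_4=1/(a_1a_2)$ and $a_3+a_4=1/a_1+1/a_2$. So $a_3,a_4$ equal $1/a_1,1/a_2$ in some order.

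Exchanging $a_3$ and $a_4$ preserves every principal minor. The proper ones take the values $0$, $-1$, $-a_1a_2$, $-a_3a_4$, $a_1+a_2$ and $a_3+a_4$. The determinant is preserved because the exchange relabels indices $3$ and $4$. We may thus take $a_3=1/a_1$ and $a_4=1/a_2$. Both blocks across $\{1,3\}$ then have rank one, so $\{1,3\}$ is also a cut. ∎

#### Results Concerning Equal Forms

**Proof of Theorem 2.6.** Isomorphisms preserve the form. So do transpositions, since $K$ and $K^\top$ have the same principal minors. Lemma A.4 then shows that reversals preserve it. The last sentence of the theorem follows from Lemma A.3.

Write $V\sim V'$ if the systems are related by isomorphisms and reversals. We show by induction on $m$ that all systems with the same irreducible form $F$ are related. If one of two such systems has no cut, then Lemma A.3 applies. This covers $m\le3$.

Suppose next that $V$ and $V'$ have a common cut $X$. Write them as gluings of $V^1,V^2$ and of $V'^1,V'^2$, with forms $\omega(p,q)$ and $\omega(p',q')$. By choosing the identification of $\mathbb R^2$ with the shared plane of $V'$, we can arrange that $p'=p$. Then $q'$ is proportional to $q$, so corresponding pieces have the same form. The pieces are connected, since a factor not involving $x_*$ would be a proper factor of $F$. They also have fewer than $m$ indices. By induction, $V^1\sim V'^1$ and $V^2\sim V'^2$.

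Each step of these sequences lifts to the gluing. The intermediate systems are connected, so their maps at $*$ are injective. In an isomorphism, we may rescale $g$ so that $\lambda_*=1$, and then $g\oplus\mathrm{id}$ induces an isomorphism of the gluings. In a reversal, the index $*$ belongs either to $Z$ or to a system attached to $Z$. Gluing at $*$ then adds an attachment or enlarges one, so the step remains a reversal. Hence $V\sim V'$.

For each split $X$, the systems with form $F$ and cut $X$ therefore lie in a single class $[X]$, and such systems exist by Lemma A.5. Clearly $[X]=[X^c]$. It remains to show that $[X]=[Y]$ for all splits $X,Y$.

1. If $X$ and $Y$ do not cross, then after taking complements we may assume $Y\subseteq X$, and Lemma A.5 applies.
2. If they cross and some corner $N$ has at least two elements, then $N$ is a split by Lemma A.6. It crosses neither $X$ nor $Y$, so $[X]=[N]=[Y]$.
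3. If all four corners are singletons, then Lemma A.7 applies. ∎

### A.3 Order Equivalence of World Models

**Proof of Theorem 3.1.** Lemma 2.1 reduces both statements to the existence of $H$ with $\det H>0$ and $J'=h_H\circ J$. Now apply Lemma 2.2 and Theorem 2.6. ∎

**Proof of Proposition 3.2.** Rescale $g$ so that $\lambda_0=1$. The identity $w^\pi(B_\pi,r_\pi)=(\mu,J(\pi))$ becomes $\sum_{s\in C}w^\pi(s)V_s\pi_s=V_0(1,J(\pi))$ in the core. Applying $g$ and Lemma 2.2 gives
$$\sum_{s\in C}\frac{w^\pi(s)}{\lambda_s}V'_s\pi_s=(\kappa J(\pi)+\delta)\,V'_0(1,J'(\pi)).$$
The vectors $V'_s\pi_s$ are independent, so the result follows by comparison with the same identity for $M'$. ∎

**Proof of Theorem 3.3.** Let $\iota=(1,\dots,1,0)^\top\in\mathbb R^{n+1}$. The rows of $(B,r)$ vary independently over full-dimensional subsets of the hyperplane $\{v:v\iota=1-\gamma\}$. For almost every $(P,r)$, it therefore holds that $P$ is strictly positive, that any $n+1$ rows are independent, and that the differences between rows at a common state span $\iota^\perp$.

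Moreover, every state is then relevant for almost every $r$. Indeed, switching a deterministic policy to another action $a$ at $s$ gives a return that depends on $r(s,a)$ with positive coefficient, while the original return does not depend on $r(s,a)$.

For such a model, any $X\subseteq S$ with $1\le|X|\le n-1$ contributes at least $3|X|\ge|X|+2$ rows, so $\dim W_X\ge|X|+2$. The core is thus not binary. It also has no cut, since one side of a cut would avoid the index $0$.

*(1) implies (3).* By Lemmas 2.1, 2.2 and A.3, there are an invertible matrix $G$ and a map $H$ with $\det H>0$ such that
$$(B',r')(s,a)=\lambda_s\,(B,r)(s,a)\,G,\qquad V'_0H(y,z)=\lambda_0\,(y\mu,z)\,G.$$
Multiplying the first equation by $\iota$ shows that $(B,r)(s,a)G\iota=(1-\gamma')/\lambda_s$ does not depend on $a$. Thus $G\iota$ is orthogonal to $\iota^\perp$, and is a multiple of $\iota$. It follows that the $\lambda_s$, $s\in S$, are all equal.

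Absorb their common value into $G$, and the resulting $\lambda_0$ into $H$. This preserves the sign of $\det H$. Now $G\iota=\rho\iota$, and
$$\big((\delta y+\kappa z)\mu',\ \beta y+\alpha z\big)=(y\mu,z)\,G.$$
Multiplying by $\iota$ gives $\kappa=0$ and $\delta=\rho$, and hence $\alpha>0$. Taking $(y,z)=(0,1)$ shows that
$$G=\begin{pmatrix}T&\phi\\0&\alpha\end{pmatrix}$$
for some $T$ and $\phi$. Taking $(y,z)=(1,0)$ gives $\mu T=\rho\mu'$. This proves (3).

*(3) implies (2).* We have $w^\pi B'_\pi=\mu T=\rho\mu'$, so $w^\pi=\rho w'^\pi$.

*(2) implies (1).* Since $d^\pi B=\mu$, we have $J'=(\alpha J+\mu\phi)/\rho$.

Finally, fix $r$, $\mu$ and $\gamma$. The equivalent transition functions correspond to the matrices $T$ with $T\mathbf 1=\mathbf 1$ and $\mu T=\mu$, subject to the linear inequalities $P'\ge0$. The equations define an affine space of dimension $(n-1)^2$, the map $T\mapsto BT$ is injective, and the inequalities are strict at $T=I$. ∎

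**Proof of Theorem 3.4.** We use Theorem 1.3 of Chatterjee et al. (2025). It gives a deterministic polynomial-time test of the identity $\det(A_0+\sum_jy_jA_j)=\det(A'_0+\sum_jy_jA'_j)$, provided that $A_j$ and $A'_j$ have rank at most one for $j\ge1$.

First compute a best and a worst deterministic policy for each model by linear programming. This detects triviality, and settles the question if either model is trivial.

Otherwise, move from the worst policy of $M$ to the best, one state at a time. This yields two policies that differ at one state and have different returns. By (1), $J$ is injective on the segment between them. The values of $J$ and $J'$ at its endpoints and midpoint therefore determine the only possible Möbius map $h_H$. Reject if there is no such map with $\det H>0$.

Next compute $C$. Consider the system on $S\cup\{0\}$ defined like the core, but without taking a quotient, and use the point $b=(\nu,(0,1))$. By Lemma A.1, the irreducible factors of its form correspond to the strongly connected components of its digraph. By (∗), the factor involving the index $0$ is the form of the core. Hence $C\cup\{0\}$ is the component of $0$. Compute $C'$ in the same way, and reject if $C\ne C'$.

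By Lemmas 2.1 and 2.2, it remains to test whether $V$ and $V'^H$ have proportional forms. Reject if the second vanishes at $b$, and otherwise scale one row so that they agree there. Each scalar variable occurs in a single row of each determinant, so the cited test applies. ∎

### A.4 Finite Policy Sets

**Proof of Proposition 4.1.** In a safe pair, one transition function ties two policies that the other separates. Since the first is non-trivial, it gives some third policy a different return.

Conversely, let $P$ be as stated, and let $Q\in\mathcal P$ separate $\pi_1$ from $\pi_2$. Along $P_t=(1-t)P+tQ$, the difference of their returns is a non-zero rational function of $t$. It is therefore non-zero for all small $t>0$. For small $t$, every strict inequality of $P$ on the finite set $\hat\Pi$ also persists. Thus $P$ and $P_t$ form a safe pair. ∎

**Proof of Theorem 4.2.** *The formula.* Satisfiability is NP-hard when each variable occurs at most three times (Tovey 1984). After removing tautologies, repeated literals and pure literals, and renaming, each variable occurs once negatively and once or twice positively. If $v$ occurs twice positively, replace these occurrences by new variables $v'$ and $v''$, and append the clauses $(\neg v'\vee v)$ and $(\neg v''\vee v)$. This preserves satisfiability. Every literal now occurs in exactly one clause, or in exactly two consecutive clauses.

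Let there be $N$ clauses, and set $\Delta=1/(10N)$ and $t_j=j\Delta$. To a literal occurring in clauses $j$ and $j'$, possibly equal, assign the affine function
$$\ell(t)=t^2-(t-t_j)(t-t_{j'}).$$
Then $\ell(t_i)=t_i^2$ if the literal is in clause $i$, and $\ell(t_i)\le t_i^2-\Delta^2$ otherwise. The two functions of a variable $v$ cross in $(0,1/10)$, and their slopes lie in $(0,1/5]$. We can thus name them $\ell_v^0,\ell_v^1$ so that
$$\ell^1_v(t)-\ell^0_v(t)=2\varepsilon_v(t-\tau_v),\qquad \varepsilon_v,\tau_v\in(0,1/10).$$
Let $c(t)=(1+t,1-t)$ and $c_j=c(t_j)$, and define $\zeta_v\in\mathbb R^2$ by $\langle c(t),\zeta_v\rangle=\ell_v^0(t)$.

*The task.* There is one state for each clause, one for each variable, and two further states $g_1,g_2$. The start is uniform over the clauses. The actions are $0,1,2,3$. At state $s$:

- $\pi_1$ plays $0$ with probability $p_s$, and otherwise plays $1$;
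- $\pi_2$ plays $0$ with probability $q_s$, and otherwise plays $2$;
- $\pi_3$ plays $3$.

Action $0$ has reward $0$, and action $3$ has reward $-4$. The rewards of actions $1$ and $2$ are chosen so that $(r_{\pi_1}(s),-r_{\pi_2}(s))=\sigma_s$. With $L=3/(1-\gamma)$, the parameters are as follows.

| State | $(p,q)$ | $\sigma$ |
|---|---|---|
| $g_1$ | $(0,0)$ | $(3,0)$ |
| $g_2$ | $(0,0)$ | $(0,3)$ |
| clause $j$ | $c_j/2$ | $(\theta,0)$ |
| variable $v$ | $\big(\varepsilon_v(1-\tau_v),\ \varepsilon_v(1+\tau_v)/2\big)$ | $(2,2)+\gamma\zeta_v-\gamma\big(2p+(1-p)L,\ 2q+(1-q)L\big)$ |

Here
$$\theta=-\gamma(L+2)-\frac{\gamma^2}{2N}\sum_jt_j^2+\frac{\gamma^2\Delta^2}{8N},$$
and $\gamma$ is $\Delta^2/N$ divided by a sufficiently large absolute integer. The construction takes polynomial time. All constants in $O(\cdot)$ below are absolute.

*The gap between $\pi_1$ and $\pi_2$.* Fix any transition function. Let $u_1(s)$ be the value of $\pi_1$ at $s$, and let $u_2(s)$ be minus the value of $\pi_2$. Then
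$$\Gamma:=J(\pi_1)-J(\pi_2)=\frac1N\sum_j\big(u_1(j)+u_2(j)\big).$$
For the four types of state, $u(s)$ is within $O(\gamma)$ of $(3,0)$, $(0,3)$, $(0,0)$ and $(2,2)$ respectively. Every coordinate of $\sigma$ is at most $3$, so every coordinate of $u$ is at most $L$.

Let $y_s$ be the expectation of $u$ at the state that follows action $0$ at $s$. The Bellman equations give, coordinatewise,
$$u(s)\le\sigma_s+\gamma\big(p_sy_{s,1}+(1-p_s)L,\ \ q_sy_{s,2}+(1-q_s)L\big).\tag{3}$$
Equality holds if actions $1$ and $2$ always lead to $g_1$ and $g_2$ respectively. Averaging (3) over the clauses yields
$$\Gamma\le\frac{\gamma^2\Delta^2}{8N}+\frac{\gamma}{2N}\sum_j\big(\langle c_j,y_j\rangle-4-\gamma t_j^2\big).\tag{4}$$

At a variable, (3) reads
$$u(v)\le(2,2)+\gamma\zeta_v+\gamma\big(p_v(y_{v,1}-2),\ q_v(y_{v,2}-2)\big).$$
Consider the inner product of $c_j$ with the last bracket. It equals $(\ell^1_v-\ell^0_v)(t_j)$ at $y_v=(3,0)$, is zero at $(2,2)$, and is negative at $(0,0)$ and $(0,3)$. Writing $\chi_v=P(g_1\mid v,0)$, we obtain
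$$\langle c_j,u(v)\rangle\le4+\gamma\big((1-\chi_v)\ell^0_v(t_j)+\chi_v\ell^1_v(t_j)\big)+O(\gamma^2).\tag{5}$$
Every state that is not a variable has $\langle c_j,u(s)\rangle\le3.3+O(\gamma)$.

*Unsatisfiable formulas.* For each variable, make true a literal whose function has weight at least $1/2$ in (5). Some clause $j$ is unsatisfied, and for this clause $\langle c_j,y_j\rangle\le4+\gamma(t_j^2-\Delta^2/2)+O(\gamma^2)$. Every other clause obeys the same bound without the term $\Delta^2/2$. By (4), every transition function has
$$\Gamma\le-\frac{\gamma^2\Delta^2}{8N}+O(\gamma^3)<0.$$

*Satisfiable formulas.* Fix a satisfying assignment. Let actions $1$ and $2$ always lead to $g_1$ and $g_2$. At a variable $v$, let action $0$ lead to $g_1$ if the true literal has function $\ell_v^1$, and to $v$ otherwise. At a clause, let action $0$ lead to a variable that satisfies it. Then (3) and (4) are equalities, and (5) is an equality up to $O(\gamma^2)$. Hence
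$$\Gamma=\frac{\gamma^2\Delta^2}{8N}+O(\gamma^3)>0.$$
The transition function that never changes state has $\Gamma=\theta/(1-\gamma)<0$. Both signs persist under small strictly positive perturbations. Thus $\pi_1$ and $\pi_2$ are distinguishable, and by continuity some strictly positive transition function has $\Gamma=0$.

Finally, $J(\pi_3)=-4/(1-\gamma)$ is strictly below $J(\pi_1)$ and $J(\pi_2)$ under every transition function. By Proposition 4.1, a safe pair exists if and only if the formula is satisfiable. ∎
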